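# The Exact Feasibility Threshold for Conformal Individual Treatment Effect Estimation under Networked Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal prediction can be adjusted for networked interference by treating every affected calibration score pessimistically. The adjusted set is the whole real line once the affected units carry more than a fraction $\alpha$ of the calibration weight. In this work, we determine when this failure is unavoidable. On every undirected network and at every sample size, the smallest miscoverage level attainable by any method with bounded prediction sets equals the normalized expected weight of the heaviest treated clique. On directed networks, transitive tournaments replace cliques. The formula then holds up to the overlap constant, and it is asymptotically exact for pairwise neighborhood rules, in both the transductive and inductive settings. We give a finite-sample valid procedure that becomes informative at this threshold. We also show that, for pairwise rules and for networks specified up to $o(N^2)$ edges, unadjusted weighted conformal prediction is asymptotically valid if and only if the threshold vanishes.

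## 1 Introduction

### 1.1 Motivation

A marketplace that gives discounts to some users may want to know what another user would have spent with a discount. Weighted conformal prediction (WCP) answers such questions with a prediction set for the missing outcome, and hence for the individual treatment effect (ITE) (Tibshirani et al., 2019; Lei and Candès, 2021). Its guarantee assumes that units do not affect one another.

Zecchin and Simeone (2026) show that WCP can undercover under interference. Their interference-adjusted WCP (IA-WCP) restores coverage by charging for every calibration unit that the target could affect. On dense networks, this charge makes the prediction set equal to $\mathbb R$. An analyst who receives this answer cannot tell whether the method is wasteful or the task is impossible.

Both cases occur, and degrees do not distinguish them. If the population consists of two fully connected halves, no method with bounded sets can guarantee more than 50% coverage. If instead every unit is connected to all units in the *opposite* half, ordinary WCP is asymptotically valid for arbitrary outcome functions. In both networks, each unit affects half of the population.

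We identify the obstruction as a *cascade*: a set of units that can be ordered so that each is exposed to all of its predecessors. The network in the tightness example of Zecchin and Simeone is a single cascade. Our results show that large copies of that network are the only reason why bounded prediction sets can fail to exist.

### 1.2 Related Work

The closest work is Zecchin and Simeone (2026), which gives a sufficient correction but no lower bound over all methods. Conformal methods for factual labels on networks rely on exchangeability or on recomputing scores (Lunde et al., 2023; Zargarbashi and Bojchevski, 2024). Tao et al. (2026) prove an impossibility result for ITE prediction with unknown propensities and no interference. Here the propensities are known.

For average effects, Kandiros et al. (2026) give minimax upper and lower bounds under arbitrary neighborhood interference, which need not match. Limit theory on dense networks uses smooth, anonymous interference (Li and Wager, 2022; Park and Wager, 2026). Wang et al. (2026) study quantile effects under degree restrictions. We restrict neither the degrees nor the outcome functions.

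Several proof ideas have precedents. Counting the units that would be miscovered if left out follows the jackknife+ analysis (Barber et al., 2021). Our directed lower bound uses binary search for thresholds (Littlestone, 1988) and a Ramsey reduction as in Alon et al. (2019). The undirected lower bound resembles the pivot mechanism of Clarke (1971). Lemma 4 adapts the container method of Kleitman and Winston (1982), used for clique testing by Blais and Seth (2023).

### 1.3 Contributions

- We compute the smallest attainable miscoverage level exactly on undirected networks, and up to the overlap constant on directed ones (Theorem 1). Allowing unbounded sets on suspicious data does not remove the obstruction (Theorem 2).
- We introduce cascade-adjusted WCP (CA-WCP), which is valid in finite samples. One version is never wider than IA-WCP, and another is informative down to the threshold (Theorem 3).
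- We bound the coverage loss of unadjusted WCP on every network, and characterize when it vanishes robustly to $o(N^2)$ additional edges (Theorem 4).
- For every pairwise neighborhood rule, we find the exact limiting threshold in the transductive and inductive settings (Theorem 5).

## 2 Setting

Each unit $i\in[N]$ has a covariate $X_i$ in a standard Borel space $\mathcal X$, a treatment $T_i\in\{0,1\}$, and a known neighborhood $\mathcal N_i\subseteq[N]\setminus\{i\}$ determined by the covariates. We say that $i$ *sees* $j$ if $j\in\mathcal N_i$. The network is undirected if this relation is symmetric. Let $\mathcal I_1$ be the set of treated units and $\mathcal L_i$ the multiset $\{\!\{(X_j,T_j):j\in\mathcal N_i\}\!\}$.

**Assumption 1 (Assignment).** Given the covariates, the treatments are independent, with known propensities $\pi_i=\pi(X_i)\in[\underline\pi,1-\underline\pi]$ for a constant $\underline\pi>0$.

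**Assumption 2 (Neighborhood interference).** The exposure and the real-valued potential outcomes satisfy
$$(E_i,Y_i(0),Y_i(1))=\varphi(X_i,\mathcal L_i,\zeta_i),$$
where $\varphi$ is an unknown measurable map and the $\zeta_i$ are i.i.d. uniform variables, independent of covariates and treatments. We observe $(X_i,T_i,E_i,Y_i(T_i))$.

This is a structural form of the model of Zecchin and Simeone (2026). Our lower bounds take $E_i=\mathcal L_i$ and deterministic outcomes, so they hold within their assumptions.

We use two sampling models.

- A **fixed network** is an arbitrary directed graph. Covariates are distinct and are conditioned on.
- Under a **pairwise rule**, covariates are i.i.d. from an atomless law $P$, and $i$ sees $j\ne i$ exactly when $(X_i,X_j)\in\mathcal R$, for a measurable relation $\mathcal R$. Probabilities average over covariates.

**Definition.** A *cascade* is a set of units that can be ordered so that each member sees all earlier members. For nonnegative weights $w$, write $w(Q)=\sum_{i\in Q}w_i$ and
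$$\kappa_w(B)=\max\{w(Q):Q\subseteq B\text{ is a cascade}\}.$$
We write $\kappa$ for unit weights. In an undirected network, cascades are cliques.

### 2.1 Problem Formulation

#### 2.1.1 Transductive ITE Estimation

A method $\Gamma$ maps the data, and possibly an independent random seed, to a set $\Gamma_i\subseteq\mathbb R$ for each control unit. Its endpoints and coverage events are assumed measurable. For $I$ uniform on $[N]$, its miscoverage is
$$\operatorname{err}(\Gamma,\varphi)=\Pr[Y_I(1)\notin\Gamma_I\mid T_I=0]=\frac1{n_0}\,\mathbb E\sum_i(1-T_i)\mathbf 1\{Y_i(1)\notin\Gamma_i\},$$
where $n_0=\mathbb E\sum_i(1-T_i)$. The ITE set $\Gamma_i-Y_i(0)$ has the same miscoverage. Treated targets are handled by exchanging the arms.

A method is *bounded* if it returns bounded sets on every dataset. The bound may depend on the data in any way. The **feasibility threshold** is
$$\alpha^\star=\inf_{\Gamma\text{ bounded}}\ \sup_\varphi\ \operatorname{err}(\Gamma,\varphi).$$

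#### 2.1.2 Inductive ITE Estimation

Under a pairwise rule, we observe a population of $N-1$ units. A new unit joins, and we predict $Y_N(1)$ in the enlarged population from these data and $(X_N,E_N)$. The threshold $\alpha^\star_{\rm ind}$ is defined as above, with error $\Pr[Y_N(1)\notin\Gamma_N]$.

## 3 The Transductive Feasibility Threshold

This section concerns a fixed network.

### 3.1 Weighted Conformal Prediction

Fix a real-valued score function $S$. Put
$$V_i(y)=S(X_i,E_i,y),\qquad V_i=V_i(Y_i(1)),\qquad W_i=\frac{1-\pi_i}{\pi_i}.$$
Then $W_i\in[\underline\pi,1/\underline\pi]$ and $\mathbb E\,W(\mathcal I_1)=n_0$.

Let $R=\mathcal I_1\cup\{I\}$. For $i\in R$, split $R\setminus\{i\}$ into the units $\mathcal H_i$ that see $i$ and the remaining units $\mathcal U_i$. WCP and IA-WCP retain the candidates $y$ whose respective $p$-values
$$p^{\rm WCP}_y=\frac{W_I+\sum_{j\in\mathcal I_1}W_j\mathbf 1\{V_j\ge V_I(y)\}}{W(R)},$$
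$$p^{\rm IA}_y=\frac{W_I+W(\mathcal H_I)+\sum_{j\in\mathcal U_I}W_j\mathbf 1\{V_j\ge V_I(y)\}}{W(R)}$$
exceed $\alpha$. In particular, IA-WCP returns $\mathbb R$ whenever $W_I+W(\mathcal H_I)>\alpha W(R)$.

### 3.2 Characterization of the Threshold

Define
$$\overline\alpha=\frac{\mathbb E\,\kappa_W(\mathcal I_1)}{n_0},\qquad \underline\alpha=\frac{\kappa_{1-\pi}([N])}{n_0}.\tag{1}$$

**Theorem 1.** *Under Assumptions 1–2, every undirected network satisfies*
$$\alpha^\star=\overline\alpha=\frac{\mathbb E\,\max\{W(Q):Q\text{ is a clique of treated units}\}}{\mathbb E\,W(\mathcal I_1)}.$$
*Every directed network satisfies $\underline\pi\,\overline\alpha\le\underline\alpha\le\alpha^\star\le\overline\alpha$.*

*Proof.* See Appendix A.

We outline why cascades appear. Hold the noise fixed, and let $T^i$ be the assignment $T$ with $T_i$ set to zero. For bounded functions $h_i$, independence of the treatments gives
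$$\mathbb E\sum_i(1-T_i)h_i(T)=\mathbb E\sum_{i\in\mathcal I_1}W_i\,h_i(T^i).\tag{2}$$
We may therefore count treated units that would be miscovered if their treatment were withdrawn. This yields the following bound on the number of records.

**Lemma 1.** *For every $B\subseteq[N]$,*
$$\sum_{i\in B}\Pr[T_i=0,\ V_i>V_j\text{ for all }j\in\mathcal I_1\cap B]\le\mathbb E\,\kappa_W(\mathcal I_1\cap B).$$

*Proof.* See Appendix A.1.

For the converse on an undirected network, each unit bids the weight of the heaviest treated clique that it would belong to if treated. Every member of the overall heaviest treated clique becomes a record when its treatment is withdrawn. Outcomes that grow sufficiently fast with the bids turn these records into errors of any given bounded method.

One might hope to detect such outcomes and return $\mathbb R$ only when they occur. The next result rules this out.

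**Theorem 2.** *Under Assumptions 1–2, let $\Gamma$ be any method, bounded or not, with $\sup_\varphi\operatorname{err}(\Gamma,\varphi)\le\alpha$. For every $\varepsilon>0$, there is a model in which the potential outcomes depend only on the unit's own covariate and*
$$\Pr[\Gamma_I\text{ is unbounded}\mid T_I=0]\ge\underline\alpha-\alpha-\varepsilon.$$

*Proof.* See Appendix A.4.

### 3.3 Cascade-Adjusted WCP

Choose offsets $o_i$ that depend only on $i$, $R$ and the network. For $v\in\mathbb R^R$, define
$$s_i(v)=o_i+\sum_{j\in\mathcal U_i}W_j\mathbf 1\{v_j\ge v_i\},\qquad K_R(s)=\max_{v\in\mathbb R^R}\sum_{i\in R}W_i\mathbf 1\{s_i(v)\le s\}.$$
Thus $K_R(s)$ is the largest weight of units that can look this extreme simultaneously. Let $v^y$ consist of the observed treated scores and $V_I(y)$. CA-WCP returns
$$\Gamma_I^{\rm CA}=\{y:K_R(s_I(v^y))>\alpha W(R)\}.$$

**Theorem 3.** *Under Assumptions 1–2, CA-WCP has miscoverage at most $\alpha$ for any offsets. Moreover:*

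*(a) With $o_i=W_i+W(\mathcal H_i)$, its set is contained in the IA-WCP set.*

*(b) With $o_i=0$ and an absolute-residual score, its set is bounded if and only if $\kappa_W(R)\le\alpha W(R)$.*

*Proof.* See Appendix B.

The condition in (b) is the sample version of $\overline\alpha\le\alpha$. Computing $K_R$ includes the maximum clique problem, but any upper bound on it preserves validity.

## 4 Large Networks

We call WCP *asymptotically valid* if $\limsup_N\sup_\varphi\operatorname{err}\le\alpha$ for every score and every nominal level $\alpha\in(0,1)$.

### 4.1 When No Correction Is Needed

For a fixed network $\mathcal G$, let $\gamma_m(\mathcal G)=\mathbb E\,\kappa(B)/m$, where $B$ is a uniformly random set of $m$ units.

**Theorem 4.** *Under Assumptions 1–2, for every $2\le m\le N$, WCP at level $\alpha$ satisfies*
$$\operatorname{err}\le\alpha+\underline\pi^{-2}\Big(\gamma_m+2\sqrt{m2^m\gamma_N}\Big).\tag{3}$$
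*For any sequence of networks $\mathcal G_N$, the following are equivalent:*

*(i) $\inf_m\limsup_N\gamma_m(\mathcal G_N)=0$.*

*(ii) WCP is asymptotically valid on every sequence obtained from $\mathcal G_N$ by adding $o(N^2)$ edges.*

*(iii) $\alpha^\star\to0$ on every such sequence.*

*Proof.* See Appendix C.

Statement (iii) concerns all methods, including those that know the network. Statement (ii) concerns one method that makes no adjustment for it.

The difficulty in (3) is that the conformal quantile depends on all treatments. The proof replaces it, separately for each target, by the score of a unit that does not see that target. Within a random sample, the targets for which no such replacement exists form a cascade.

### 4.2 Pairwise Rules

Call a measurable set $A\subseteq\mathcal X$ a *population cascade* if there is a measurable $f:A\to\mathbb R$ such that $(x,x')\in\mathcal R$ for $P^2$-almost every $(x,x')\in A^2$ with $f(x')\le f(x)$. Taking suprema over population cascades, define
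$$\theta=\sup_A\Pr[X_1\in A\mid T_1=0],\qquad\theta_{\rm ind}=\sup_AP(A).$$
Let $\overline\alpha_N$ be $\overline\alpha$ in (1), with expectations now including the covariates. Let $\overline\alpha_N^{\rm ind}=\mathbb E\,\kappa_{1/\pi}(\mathcal I_1)/N$, with all $N$ units randomized.

**Theorem 5.** *Under Assumptions 1–2, every pairwise rule satisfies the following.*

*(a) For every $N$,*
$$\theta\le\alpha^\star\le\overline\alpha_N,\qquad\theta_{\rm ind}\le\alpha^\star_{\rm ind}\le\overline\alpha_N^{\rm ind}.$$
*Both upper bounds are equalities if $\mathcal R$ is symmetric.*

*(b) As $N\to\infty$, $\overline\alpha_N\to\theta$ and $\overline\alpha^{\rm ind}_N\to\theta_{\rm ind}$.*

*(c) Transductive WCP at level $\beta$ has miscoverage at most $\overline\alpha_m+m\beta/\underline\pi^2$ for every $m\le N$.*

*(d) Transductive WCP is asymptotically valid if and only if $\theta=0$.*

*Proof.* See Appendix D.

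The transition at $\theta$ is therefore sharp. For $\alpha<\theta$, no bounded method is valid at any sample size. For $\alpha>\theta$, WCP at a suitable level $\beta>0$ independent of $N$ has miscoverage at most $\alpha$ for all large $N$. By Lemma 5 in Appendix D, $\kappa_W(R)/W(R)\to\theta$ in probability. Hence the set in Theorem 3(b) is also bounded with probability tending to one when $\alpha>\theta$.

## 5 Examples

Throughout, the propensity is a constant $\pi$.

**No interference.** Theorem 1 gives $\alpha^\star=(1-(1-\pi)^N)/(\pi N)$. This is the usual conformal resolution $1/(n+1)$, averaged over the calibration size $n$.

**Groups.** With $G$ equally likely, fully connected groups, $\theta=1/G$. For four groups, no bounded method guarantees 80% coverage without further restrictions on $\varphi$.

**Ordered populations.** If $i$ sees $j$ whenever $X_j<X_i$, as in the tightness example of Zecchin and Simeone, then $\alpha^\star=1$.

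**Two-sided markets.** Every bipartite network has $\alpha^\star\le2/(\pi N)$ and $\gamma_m\le2/m$, so WCP is asymptotically valid.

**Dense random networks.** Consider an Erdős–Rényi graph with any fixed edge probability below one, or a uniformly random tournament. A union bound over ordered subsets gives $\mathbb E\gamma_m=O(\log m/m)$. The worst-case coverage loss of WCP thus tends to zero in probability, even when each unit affects 99% of the population.

**Similarity networks.** Let $X_i$ be uniform on the unit sphere of $\mathbb R^d$, and connect units with nonnegative inner product. For $\alpha<1/2$, IA-WCP returns $\mathbb R$ with probability tending to one. Among spherical sets of angular diameter at most $\pi/2$, a cap of radius $\pi/4$ has the largest measure (Böröczky and Sagmeister, 2020). Hence $\theta$ is the measure of this cap, which is at most $e^{-d/4}$ (Ball, 1997). Bounded 95% sets exist for $d\ge12$ and large $N$.

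## 6 Conclusion

We characterized when distribution-free counterfactual prediction under neighborhood interference can return bounded sets. The answer is determined by the heaviest cascade. It is exact in finite samples on undirected networks, and exact in the limit for all pairwise rules.

On a fixed directed network, our bounds differ by a factor of at most $1/\underline\pi$. We have not shown that $\kappa([N])=o(N)$ alone makes WCP valid on an arbitrary sequence of networks, since Theorem 4 uses the version of this condition that survives adding $o(N^2)$ edges. The lower bounds allow arbitrary exposure maps and outcome scales, and assumptions such as score stability can circumvent them.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Upper bound

*Proof of Lemma 1.* By (2), the left side equals $\mathbb E\,W(F)$, where $F$ consists of the units $i\in\mathcal I_1\cap B$ such that
$$V_i(T^i)>V_j(T^i)\quad\text{for all }j\in(\mathcal I_1\cap B)\setminus\{i\}.$$
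No unit sees itself, so $V_i(T^i)=V_i(T)$. Take distinct $i,j\in F$ with $V_i(T)\le V_j(T)$. If $j$ did not see $i$, then $V_j(T^i)=V_j(T)\ge V_i(T^i)$, contradicting $i\in F$. Ordering $F$ by increasing $V_i(T)$ thus shows that it is a cascade. ∎

Apply the lemma with $B=[N]$ and score $|y|$. The bounded method
$$\Gamma_i=\Big\{y:|y|\le\max_{j\in\mathcal I_1}|Y_j(1)|\Big\},\qquad\max\emptyset=-\infty,\tag{4}$$
has error at most $\overline\alpha$. Also, $\underline\pi W_i\le1-\pi_i$ gives $\underline\pi\,\overline\alpha\le\underline\alpha$.

### A.2 From records to errors

A *bid rule* is a measurable map $(X_i,\mathcal L_i)\mapsto b_i\in\{0,\dots,M\}$. A target *wins* if its bid is positive and exceeds every treated bid in the observed population. The next lemma holds in both sampling models and in the inductive setting.

**Lemma 2.** *Fix a method, a bid rule, $\varepsilon>0$ and an infinite set $H$ of positive integers. There are $a_1<\dots<a_M$ in $H$ such that, with $a_0=0$, the model*
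$$E_i=\mathcal L_i,\qquad Y_i(0)=0,\qquad Y_i(1)=a_{b_i}$$
*satisfies, for every $i$,*
$$\Pr[i\text{ is a winning target},\ \Gamma_i\text{ is bounded},\ Y_i(1)\in\Gamma_i]\le\varepsilon.$$

*Proof.* Suppose $a_1,\dots,a_{k-1}$ have been chosen. Let $F_{i,k}$ be the event that $i$ is a winning target with bid $k$. This event depends only on covariates and treatments, and on it the observed data do not involve $a_k,\dots,a_M$. We can therefore choose $a_k>a_{k-1}$ in $H$ so large that
$$\Pr[F_{i,k},\ a_k\le\sup\Gamma_i<\infty]\le\varepsilon/M\quad\text{for all }i.$$
Summing over $k$ proves the claim. ∎

Consequently, $n_0\alpha^\star$ is at least the expected number of winning controls under any bid rule. Likewise, $\alpha^\star_{\rm ind}$ is at least the probability that the new unit wins.

### A.3 Undirected lower bound

Choose $w_i\in[W_i,W_i+\varepsilon]$ with distinct subset sums. Choose $L$ so that any two such sums differ by more than $1/L$. Define
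$$b_i=\Big\lceil L\max\{w(Q):Q\text{ is a clique},\ i\in Q\subseteq(\mathcal I_1\cap\mathcal N_i)\cup\{i\}\}\Big\rceil.\tag{5}$$
This is a bid rule, because distinct covariates identify the units.

Let $Q^*$ be the unique $w$-heaviest clique in $\mathcal I_1$, and let $i\in Q^*$. Under $T^i$, unit $i$ still bids $\lceil Lw(Q^*)\rceil$. Every remaining treated unit bids $\lceil Lw(Q)\rceil$ for a clique $Q\subseteq\mathcal I_1\setminus\{i\}$, which is strictly less. So $i$ wins under $T^i$.

By (2), the expected number of winning controls is at least
$$\mathbb E\,W(Q^*)\ge\mathbb E\,\kappa_W(\mathcal I_1)-N\varepsilon.$$
Letting $\varepsilon\to0$ gives $\alpha^\star\ge\overline\alpha$.

### A.4 Directed lower bound

Give the members of a cascade $Q$ distinct labels $\ell_i\in[L]$ that increase along its order. Let $\Lambda_i$ be the set of labels below $\ell_i$ carried by treated members that $i$ sees. Set $b_i=0$ outside $Q$, and
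$$b_i=2^{L-\ell_i}+\sum_{\ell\in\Lambda_i}2^{L-\ell},\qquad i\in Q.\tag{6}$$
If $\ell_i<\ell_j$, the $L$-digit binary expansions of $b_i$ and $b_j$ agree before position $\ell_i$. The last nonzero digit of $b_i$ is at that position. The digit of $b_j$ there is $T_i$, and $b_j$ has a later nonzero digit. Hence $b_j>b_i$ if $T_i=1$, and $b_j<b_i$ if $T_i=0$.

It follows that every control in $Q$ wins, and that the treated bids increase along $Q$.

*Proof of Theorem 2.* Let $Q$ attain $\kappa_{1-\pi}([N])$, with labels $1,\dots,L$, and fix $\eta>0$. Consider an assignment $t$ that treats $r$ members of $Q$, and a set $A$ of $r$ positive integers. Form the dataset in which these members have the outcomes in $A$, in increasing order along $Q$. All other observed outcomes are zero, and $E_i=\mathcal L_i$. Let $g_i(t,A)$ be the probability, over the seed, that $\Gamma_i$ is bounded on this dataset.

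Color $A$ by the vector of values $\lfloor g_i(t,A)/\eta\rfloor$, over all such $t$ and all controls $i$. There are finitely many colors. Ramsey's theorem, applied successively for $r=1,\dots,L$, gives an infinite set $H$ whose $r$-subsets all have the same color, for each $r\le L$.

Apply Lemma 2 with this $H$, tolerance $\eta$ and the bids (6), for which $M=2^L-1\ge L$. In the resulting model, validity implies
$$\sum_{i\in Q}\Pr[T_i=0,\ \Gamma_i\text{ bounded}]\le\alpha n_0+N\eta.$$

Now set $Y_i(1)=a_{\ell_i}$ on $Q$, and set all other potential outcomes to zero. These outcomes depend only on $X_i$. For each assignment, both models produce datasets of the form above, with subsets of $H$ of equal size. Each probability in the last display therefore changes by at most $\eta$.

Since $\sum_{i\in Q}\Pr[T_i=0]=\underline\alpha n_0$, the second model satisfies
$$\Pr[\Gamma_I\text{ unbounded}\mid T_I=0]\ge\underline\alpha-\alpha-2N\eta/n_0.$$
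Taking $\eta$ small proves the theorem. ∎

For a bounded method the left side is zero, so $\alpha^\star\ge\underline\alpha$. This completes the proof of Theorem 1. ∎

## Appendix B. Proof of CA-WCP Validity

Fix the noise and an assignment $T$. Let $R=\mathcal I_1$ and $v=(V_j(T))_{j\in R}$. For $i\in R$, run CA-WCP under $T^i$ with target $i$. Its augmented set is $R$, and the scores of $i$ and of the units in $\mathcal U_i$ are the same as under $T$. So it miscovers exactly when $i$ belongs to
$$F=\{i\in R:K_R(s_i(v))\le\alpha W(R)\}.$$
If $F$ is nonempty, let $s^*=\max_{i\in F}s_i(v)$. Then $W(F)\le K_R(s^*)\le\alpha W(R)$. By (2), the expected number of miscovered controls is $\mathbb E\,W(F)\le\alpha n_0$. Averaging this inequality over covariates also gives marginal validity under any neighborhood rule.

For (a), fix $v$ and $s\ge0$, and suppose that $J=\{i:s_i(v)\le s\}$ is nonempty. Let $i$ minimize $v_i$ on $J$. Then
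$$J\subseteq\{i\}\cup\mathcal H_i\cup\{j\in\mathcal U_i:v_j\ge v_i\},$$
so $W(J)\le s_i(v)\le s$. Thus $K_R(s)\le s$. The claim follows from $s_I(v^y)=W(R)p_y^{\rm IA}$.

For (b), the set $\{i:s_i(v)=0\}$ is a cascade when ordered by increasing $v_i$. Conversely, every member of a given cascade has $s_i(v)=0$ if $v$ increases strictly along the cascade and is smaller elsewhere. Hence $K_R(0)=\kappa_W(R)$. Since $s_I(v^y)=0$ for all sufficiently large $|y|$, the claim follows. ∎

## Appendix C. Proof of Theorem 4

Put $\xi_i=(1-T_i)-W_iT_i$. These variables are independent and centered, with variance $W_i$ and $|\xi_i|\le1/\underline\pi$.

### C.1 Coverage bound

**Lemma 3.** *If each $u_i$ is a function of $(T_j)_{j\in\mathcal N_i}$, then*
$$\mathbb E\Big(\sum_i\xi_iu_i\Big)^2\le\kappa([N])\sum_iW_i\,\mathbb Eu_i^2.$$

*Proof.* Expand in the orthonormal basis $\prod_{j\in J}\xi_j/\sqrt{W_j}$, $J\subseteq[N]$. The coefficient of the sum at $J$ is $\sum_{i\in J}\sqrt{W_i}\,\widehat u_i(J\setminus\{i\})$. A term can be nonzero only if $i$ sees all of $J\setminus\{i\}$. Such units all see each other, so there are at most $\kappa([N])$ of them. Apply Cauchy–Schwarz to each coefficient and sum over $J$. ∎

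Suppose that WCP miscovers some control, and let $t$ be the smallest true score of a miscovered control. Its $p$-value is at most $\alpha$, which implies
$$\sum_{j\in\mathcal I_1}W_j\mathbf 1\{V_j\ge t\}\le\alpha W(\mathcal I_1).$$
The number of miscovered controls is therefore at most
$$\alpha W(\mathcal I_1)+\sum_j\xi_j\mathbf 1\{V_j\ge t\}.\tag{7}$$
If no control is miscovered, this holds with $t=\infty$.

Independently draw a uniformly random set $A$ of $m-1$ units, called anchors. For $J\subseteq A$, let $C_J$ contain the units outside $A$ for which $J$ is exactly the set of anchors that do not see them. For $a\in J$, put
$$Z_{J,a}=\sum_{j\in C_J}\xi_j\mathbf 1\{V_j\ge V_a\}.$$
Given $A$, the noise and the treatments outside $C_J$, the score $V_a$ is constant. Lemma 3 gives $\mathbb E[Z_{J,a}^2\mid A]\le\kappa([N])W(C_J)$. Since $\kappa([N])=N\gamma_N$, Cauchy–Schwarz yields
$$\mathbb E\Big[\sum_{J\neq\emptyset}\max_{a\in J}|Z_{J,a}|\,\Big|\,A\Big]\le\sum_J\sqrt{m\,\kappa([N])W(C_J)}\le\frac N{\underline\pi}\sqrt{m2^m\gamma_N}.\tag{8}$$

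Let $v_J=\min\{V_a:a\in J,\ V_a\ge t\}$, with $\min\emptyset=\infty$. Call $j\in C_J$ *exceptional* if $t\le V_j<v_J$. Replacing $t$ by $v_J$ on each $C_J$ gives
$$\sum_j\xi_j\mathbf 1\{V_j\ge t\}\le\sum_{J\ne\emptyset}\max_{a\in J}|Z_{J,a}|+\frac{m+\#\{\text{exceptional units}\}}{\underline\pi}.\tag{9}$$

To count exceptional units, condition on the treatments and noise. For a set $B$ of $m$ units, let $F(B)$ contain those $j\in B$ with $V_j\ge t$ that are seen by every other $a\in B$ with $t\le V_a\le V_j$. Ordered by decreasing score, $F(B)$ is a cascade. Every exceptional $j$ belongs to $F(A\cup\{j\})$.

If $j$ is uniform outside $A$, then $B=A\cup\{j\}$ is uniform and $j$ is uniform in $B$. So $j$ is exceptional with probability at most $\gamma_m$, and the expected number of exceptional units is at most $N\gamma_m$.

Combine (7)–(9), and note that $m/N\le\sqrt{m2^m\gamma_N}$ because $\gamma_N\ge1/N$. We obtain
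$$\mathbb E\,\#\{\text{miscovered controls}\}\le\alpha n_0+\frac N{\underline\pi}\Big(\gamma_m+2\sqrt{m2^m\gamma_N}\Big).\tag{10}$$
Dividing by $n_0\ge\underline\pi N$ proves (3).

### C.2 From sampled cascades to a large cascade

**Lemma 4.** *Let $\delta\in(0,1)$, and let $zN$ be the largest size of a set that becomes a cascade after adding at most $\delta N^2$ directed edges. Then*
$$\gamma_m\le z+\frac1{\delta m}+\sqrt{\frac{\log(m+1)}{2\delta m}}.$$

*Proof.* For a sequence of units $a=(a_1,\dots,a_r)$, define $D_0=[N]$, $D_s=D_{s-1}\cap\mathcal N_{a_s}$ and
$$C(a)=\bigcup_{s=0}^r\{i\in D_s:|D_s\setminus\mathcal N_i|\le\delta N\}.$$
Assign each member of $C(a)$ an index $s$ for which it qualifies, and order the members by decreasing index. The predecessors of a member with index $s$ lie in $D_s$, so it sees all but at most $\delta N$ of them. Hence $|C(a)|\le zN$.

Scan any cascade $Q$ from last to first, starting with the empty sequence. Append the current unit $i$ whenever the current set $D_s$ satisfies $|D_s\setminus\mathcal N_i|>\delta N$. The current unit always belongs to $D_s$, because every previously appended unit sees it. Each append removes more than $\delta N$ elements. So $Q\subseteq\{a_1,\dots,a_r\}\cup C(a)$ for a sequence of $r\le1/\delta$ members of $Q$.

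Draw $B$ as an ordered sample without replacement. There are at most $(m+1)^{1/\delta}$ choices of positions for $a$. Given the entries at these positions, the number of other entries in $C(a)$ is hypergeometric, with mean at most $(m-r)zN/(N-r)\le zm$. Its centered moment generating function is at most $e^{\lambda^2m/8}$ (Hoeffding, 1963). The expected maximum over all choices is therefore at most $zm+\sqrt{m\log(m+1)/(2\delta)}$. Adding $1/\delta$ and dividing by $m$ proves the lemma. ∎

### C.3 The equivalence

(i)⇒(ii). For fixed $m$, adding $o(N^2)$ edges changes $\gamma_m$ by $o(1)$. Intersecting a largest cascade with a random sample shows that $\gamma_N\le\gamma_m$, so $\gamma_N\to0$ on the enlarged networks. In (3), let $N\to\infty$ and then take the infimum over $m$.

(ii)⇒(iii). WCP with score $|y|$ is bounded unless $W_I>\alpha W(R)$, an event whose probability tends to zero. Returning $\{0\}$ on that event gives a bounded method. Hence $\limsup\alpha^\star\le\alpha$ for every $\alpha>0$.

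(iii)⇒(i). Suppose that the infimum in (i) equals $\gamma>0$. For each $\delta$, Lemma 4 with $m$ large gives $z\ge\gamma/2$ for infinitely many $N$. Along a diagonal subsequence with $\delta\to0$, adding $o(N^2)$ edges creates a cascade of size at least $\gamma N/2$. Theorem 1 then gives $\alpha^\star\ge\underline\pi\gamma/2$ along that subsequence, so (iii) fails. ∎

## Appendix D. Proof of Theorem 5

Fix a Borel injection $u:\mathcal X\to[0,1)$.

### D.1 Finite-sample bounds

**Upper bounds.** The transductive bound follows by averaging Lemma 1 over covariates.

In the inductive setting, use method (4), and draw an auxiliary treatment $T_N\sim\operatorname{Bernoulli}(\pi(X_N))$. Let $V_j^{-i}$ be the score of $j$ after deleting $i$ from the population of $N$ units, with the noise held fixed. The event that the method miscovers does not involve $T_N$. Inserting the factor $T_N/\pi_N$ and using exchangeability, its probability is
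$$\frac1N\,\mathbb E\sum_{i\in\mathcal I_1}\frac1{\pi_i}\mathbf 1\{V_i>V_j^{-i}\text{ for all }j\in\mathcal I_1\setminus\{i\}\}.\tag{11}$$
Under a pairwise rule, $V_j^{-i}=V_j$ whenever $j$ does not see $i$. As in Lemma 1, the counted units form a cascade. So (11) is at most $\overline\alpha_N^{\rm ind}$.

**Equality for symmetric rules.** Let $W=(1-\pi)/\pi$ in the transductive setting and $W=1/\pi$ in the inductive setting. The function
$$w(x)=\tfrac\varepsilon2\big(\lceil2W(x)/\varepsilon\rceil+u(x)\big)$$
is injective and lies between $W$ and $W+\varepsilon$. The variables $w(X_i)$ are thus independent and atomless, so their subset sums are almost surely distinct. For large $L$, these sums are more than $1/L$ apart with probability at least $1-\varepsilon$.

Formula (5) is a bid rule, since adjacency among the neighbors of $i$ can be read from $\mathcal L_i$. When the sums are separated, every member of $Q^*$ wins if its treatment is withdrawn. It also wins if it is deleted and becomes the new unit. Apply (2), or the identity (11) with bids in place of scores, and then Lemma 2. Letting $\varepsilon\to0$ gives equality in both upper bounds.

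**Lower bounds for general rules.** Let $A$ be a population cascade with function $f$ and $P(A)>0$. Order $A$ lexicographically by $(f,u)$. As $P$ is atomless, $A$ splits into $L$ consecutive cells of equal probability. Label each sampled unit in $A$ by its cell, and use the bids (6).

With probability at least $1-N^2/L$, these labels are distinct and increase along a cascade. Every control in $A$ then wins. So does a new unit in $A$, because an absent unit contributes a zero digit to the observed bids, just as a control does. Lemma 2 and $L\to\infty$ give $\alpha^\star\ge\Pr[X_1\in A\mid T_1=0]$ and $\alpha^\star_{\rm ind}\ge P(A)$. This proves (a).

### D.2 The limit

**Lemma 5.** *Let $(X_i,Z_i)$ be i.i.d. with $0\le Z_i\le C$, and let $z(x)=\mathbb E[Z_1\mid X_1=x]$. Almost surely and in mean,*
$$\frac{\kappa_Z([N])}N\longrightarrow\sup_A\int_Az\,dP,$$
*where $A$ ranges over population cascades.*

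*Proof.* The sampled units in a population cascade almost surely form a cascade. The strong law gives the lower bound.

For the upper bound, let $D=\mathcal X^2\setminus\mathcal R$, and let $\mathcal A$ be a countable algebra generating the Borel sets. Choose finite disjoint unions $D_k$ of rectangles with sides in $\mathcal A$ such that $P^2(D\triangle D_k)\le1/k$. Fix a sample path on which the strong law holds for $Z_i\mathbf 1\{X_i\in B\}$ for every $B\in\mathcal A$, and the strong law for U-statistics holds for every $\mathbf 1_{D\triangle D_k}$. Almost every path qualifies.

Pass to a subsequence along which $\kappa_Z([N])/N$ tends to its limit superior $\lambda$. Choose an optimal ordered cascade for each $N$. For rational $t\in[0,1]$, let $\mu_{N,t}$ place mass $Z_i/N$ at $X_i$ for each member in position at most $tN$. By diagonalization, we may assume that $\mu_{N,t}(B)$ converges for all such $t$ and all $B\in\mathcal A$.

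Each limit is finitely additive and dominated by $z\,dP$, so it extends to a measure with a density $g_t$. Choose versions such that, for rational $s\le t$,
$$0=g_0\le g_s\le g_t\le z,\qquad\int(g_t-g_s)\,dP\le C(t-s),\qquad\int g_1\,dP=\lambda.$$

Later members see earlier ones, so $(\mu_{N,1}-\mu_{N,t})\otimes\mu_{N,t}$ gives no mass to $D$. Its limiting mass on $D_k$ is thus at most $C^2/k$. Letting $k\to\infty$ gives
$$\iint_D(g_1(x)-g_t(x))\,g_t(x')\,dP(x)\,dP(x')=0\quad\text{for every rational }t.\tag{12}$$

Set $A=\{g_1>0\}$ and $f(x)=\inf\{t:g_t(x)>0\}$. We claim that, for almost every pair in $A^2$ with $f(x')\le f(x)$, some rational $t$ makes the integrand in (12) positive. If $f(x')<f(x)$, any rational $t$ strictly between them works.

Up to a null set, ties occur within the countably many sets $A_s=\{x\in A:f(x)=s\}$ of positive probability. On $A_s$ we have $g_r=0$ for $r<s$. Hence $\int_{A_s}g_t\,dP\le C(t-s)$ for rational $t\ge s$. This forces $s<1$, and $g_t\downarrow0$ almost everywhere on $A_s$ as $t\downarrow s$. For $t>s$ sufficiently close to $s$, we then have $g_t(x)<g_1(x)$ and $g_t(x')>0$. This proves the claim.

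By (12), $A$ is a population cascade, and $\lambda\le\int_Az\,dP$. Convergence in mean follows from boundedness. ∎

Taking $Z_i=T_i(1-\pi_i)/\pi_i$ and $Z_i=T_i/\pi_i$ proves (b).

### D.3 Coverage of WCP

For (c), independently draw a uniformly random set $B$ of $m$ units, and take $I$ uniform in $B$. By Lemma 1, given $T_I=0$, the score $V_I$ exceeds every treated score in $B$ with probability at most $\overline\alpha_m$.

If WCP at level $\beta$ miscovers $I$, at most $\beta N/\underline\pi^2$ treated units have $V_j\ge V_I$. Conditionally on $I$ and on all covariates, treatments and outcomes, $B$ contains one of them with probability at most
$$\frac{m-1}{N-1}\cdot\frac{\beta N}{\underline\pi^2}\le\frac{m\beta}{\underline\pi^2}.$$
Adding the two bounds proves (c).

For (d), suppose that $\theta=0$. By overlap, every population cascade is null. Lemma 5 with $Z_i=1$ gives $\mathbb E\gamma_m=\mathbb E\,\kappa([m])/m\to0$. Average (10) over covariates and apply Jensen's inequality. Letting $N\to\infty$ and then $m\to\infty$ shows that WCP is asymptotically valid.

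Conversely, if WCP is asymptotically valid, the truncation in Appendix C.3 gives $\alpha^\star\to0$. Part (a) then forces $\theta=0$. ∎
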